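# Local extrema of Lévy moving averages with multiple singularities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A jump of the driving process at time $T$ leaves a trace in a Lévy moving average at each time $T+\theta_z$, where $0=\theta_0<\dots<\theta_l$ are the singularities of the kernel. We ask whether the path can have a local extremum anywhere else. We consider symmetric $\beta$-stable noise and kernels with power singularities of orders in $(0,1)$, subject to smoothness and decay conditions. Let $\alpha$ be the smallest order and $H=\alpha+1/\beta$. If the order $\alpha$ occurs at some $\theta_z>0$, then all local extrema lie at delayed jump times almost surely if and only if $H\le2$. If it occurs only at the origin, this property holds for $1<H<2$ and fails for $H\le1$ and for $H>2$; here we leave $H=2$ open. In the positive cases we obtain a stable limit theorem for the error of the discretely sampled maximum. We also show that the local extrema of the continuous well-balanced linear fractional stable motion are exactly the jump times of its noise.

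## 1 Introduction

Much of the fine structure of a Lévy driven process can be traced back to individual jumps of the noise. This is well understood for power variations of the stationary increments moving average
$$X_t=\int_{\mathbb R}\big(g(t-s)-g_0(-s)\big)\,dL_s,\tag{1.1}$$
where $L$ is a symmetric pure jump Lévy process and $g,g_0$ vanish on $(-\infty,0)$. Kernels with a singularity at the origin were treated in [2]. Following the Brownian case [3], Ljungdahl and Podolskij [6] allowed further singularities $0<\theta_1<\dots<\theta_l$:
$$g(t)\sim c_0t^{\alpha_0}\quad(t\downarrow0),\qquad g(t)\sim c_z|t-\theta_z|^{\alpha_z}\quad(t\to\theta_z,\ z=1,\dots,l).\tag{1.2}$$
Let $(T_m)$ be the jump times of $L$ and put $\theta_0=0$. We call $T_m+\theta_z$ an *echo time of type $z$*. In the regimes studied in [6, Theorem 2.2], the limits of the normalised power variation are sums over the echo times in $[0,1]$ whose type has minimal exponent.

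In this paper we ask whether the echo times also carry the extrema of $X$. It is easy to decide whether a given echo time is a local extremum. The difficulty lies in deciding whether there are any others.

For Lévy processes, the occurrence of a jump at the maximum was settled by Millar [7]. In particular, a symmetric stable process is continuous at its local extrema. Ivanovs [4] showed that its discretely sampled maximum has an error of the order of a typical increment. Both works use the Markov property, which is not available here. For self-similar processes with stationary increments, the law of the location of the maximum was studied in [8, 10]. The local structure at the maximum of rough fractional Brownian motion is the subject of [9], and the pointwise regularity of linear fractional stable motion is described in [1, 11]. We know of no result deciding whether the extrema of such a moving average are attached to jumps of the noise.

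We will see that the two forms of singularity in (1.2) behave very differently. When the paths are rough, a two-sided singularity of minimal order forces every local extremum onto an echo time, whereas the one-sided singularity at the origin produces no extremum at all. A second transition occurs at a higher level of smoothness.

Section 2 states the results and Section 3 contains the proofs.

## 2 Main results

From now on $L$ is symmetric $\beta$-stable, $\beta\in(0,2)$, with Lévy measure $\nu(dx)=|x|^{-1-\beta}dx$, on a complete probability space.

**Assumption (C):** We have $g-g_0\in L^\beta(\mathbb R_+)$, and for some $l\ge0$ the following hold.

1. Condition (1.2) is satisfied with $c_z\neq0$ and $\alpha_z\in(0,1)$.
2. $g\in C^3(\mathbb R_+\setminus\{\theta_0,\dots,\theta_l\})$, and $|g'''(t)|\le C|t-\theta_z|^{\alpha_z-3}$ near $\theta_z$.
3. For some $\eta>1/\beta$, $g^{(j)}(t)=O(t^{1-j-\eta})$ as $t\to\infty$, for $j=1,2,3$.

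The first two items are the local conditions of [6] for $k=3$, with exponents below one. Integration by parts, as in [11], gives the continuous version
$$X_t-X_0=\int_{\mathbb R}\big(g'(t-s)-g'(-s)\big)L_s\,ds,$$
which we use throughout. Set
$$\alpha=\min_z\alpha_z,\qquad \mathcal A=\{z:\alpha_z=\alpha\},\qquad H=\alpha+1/\beta .$$
By a local extremum we mean a time at which $X$ has a local maximum or minimum, not necessarily strict. We first describe $X$ at the echo times.

**Proposition 2.1.** *Under Assumption (C), almost surely every echo time $u=T_m+\theta_z$ has the following properties.*

*(i) If $z\ge1$ and $\alpha_z<H$, then $X_{u+h}-X_u\sim c_z\Delta L_{T_m}|h|^{\alpha_z}$ as $h\to0$. Thus $u$ is a local extremum.*

*(ii) If $z=0$ and $H>1$, the same relation holds as $h\downarrow0$, and $X$ has a left derivative $X'_{u-}\ne0$. Thus $u$ is a local extremum if and only if $c_0\Delta L_{T_m}X'_{u-}<0$.*

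*(iii) In all other cases $u$ is not a local extremum.*

Our main result concerns all the remaining times.

**Theorem 2.2.** *Suppose that Assumption (C) holds. Almost surely every local extremum of $X$ is an echo time in each of the cases*

*(a) $\mathcal A\ne\{0\}$ and $H\le2$;*

*(b) $\mathcal A=\{0\}$ and $1<H<2$.*

*Almost surely the local extrema that are not echo times are dense in each of the cases*

*(c) $\mathcal A=\{0\}$ and $H\le1$;*

*(d) $H>2$.*

The only case not covered is $\mathcal A=\{0\}$, $H=2$, which we have not been able to decide.

**Remark 2.3 (Heuristics).** Within distance $r$ of a typical point, the largest jump has size about $r^{1/\beta}$. It creates a cusp of height about $r^H$. For $H<2$ such a cusp can compete with the rest of the path near a maximum, and it has a chance to do so at every scale. For $H>2$ it loses against a parabola. A one-sided cusp also needs a slope on its left, which requires $H>1$. The proof must deal with the fact that a maximiser is not a typical point.

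We now turn to high frequency observations. Put
$$\varepsilon_n=\max_{t\in[0,1]}X_t-\max_{0\le i\le n}X_{i/n}.$$

**Theorem 2.4.** *Suppose that Assumption (C) and one of (a), (b) hold. Then $X$ almost surely has a unique maximiser $\tau$ on $[0,1]$. On $\{0<\tau<1\}$ write $\tau=T+\theta_\zeta$, where $T$ is a jump time of $L$. On this event we have the stable convergence*
$$n^{\alpha_\zeta}\varepsilon_n\xrightarrow{\mathcal L-s}|c_\zeta\Delta L_T|\min(U,1-U)^{\alpha_\zeta}\quad\text{if }\zeta\ge1,\qquad n\varepsilon_n\xrightarrow{\mathcal L-s}X'_{\tau-}\,U\quad\text{if }\zeta=0,$$
*where $U$ is uniform on $(0,1)$ and independent of $L$. If $H\le1$, then almost surely $0<\tau<1$, $\zeta\ge1$ and $\alpha_\zeta<H$.*

In case (a) with $H<1$, the error is therefore of larger order than a typical increment $n^{-H}$. In contrast to [6, Theorem 2.2(i)], no subsequence is needed.

The difference between the two forms of singularity is clearest for self-similar processes.

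**Corollary 2.5.** *Let $1<\beta<2$ and $0<\alpha<1-1/\beta$. Almost surely the local extrema of*
$$t\mapsto\int_{\mathbb R}\big(|t-s|^\alpha-|s|^\alpha\big)\,dL_s$$
*are exactly the jump times of $L$, whereas no local extremum of $t\mapsto\int((t-s)_+^\alpha-(-s)_+^\alpha)\,dL_s$ is a jump time of $L$.*

## 3 Proofs

The letters $c,C$ denote deterministic positive constants. The letter $K$ denotes a finite constant which, in pathwise arguments, may depend on the path and on the maximiser considered. Probability estimates are proved for each fixed $K\in\mathbb N$. All constants may vary between lines.

Our basic tool is to insert jumps that create a unique maximum at a prescribed point, and to count the ways in which a path can arise in this manner. Such local modification arguments are familiar from percolation. After some preparation we show that the types outside $\mathcal A$ are negligible. We then treat the four cases in turn.

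**Localisation.** Fix a small $\delta\in(0,1/4)$. Let $f_z(h)$ be $\operatorname{sgn}(c_z)g(\theta_z+h)$ multiplied by a smooth cutoff that equals one on $[-3\delta,3\delta]$ and vanishes outside $[-4\delta,4\delta]$. Then $|f_z^{(j)}(h)|\le C|h|^{\alpha_z-j}$ for $j\le3$. The Arzelà–Ascoli theorem, applied to rescalings of $f_z$, shows that (1.2) may be differentiated once. Hence, for $0<h\le\delta$,
$$f_z(\pm h)\ge ch^{\alpha_z}\quad(z\ge1),\qquad f_0'(h)\ge ch^{\alpha_0-1}.\tag{3.1}$$
Put $L^z_s=\operatorname{sgn}(c_z)(L_{s-\theta_z}-L_{-\theta_z})$ for $|s|\le2\delta$, extended by constants, and write $f*d\psi(t)=\int f'(t-s)\psi(s)\,ds$. Then
$$X=F+\sum_{z=0}^l f_z*dL^z\quad\text{on }[-\delta,\delta],\tag{3.2}$$
where $F,L^0,\dots,L^l$ are independent. By (C) and integration by parts, $F$ is $C^2$.

A jump of $L^z$ of size $x$ at time $s$ is called the *echo* $(z,s,x)$. It contributes $xf_z(\cdot-s)$ to $X$. Types and echoes are *strong* if $z\in\mathcal A$ and *weak* otherwise. The echoes almost surely have distinct times. They form a Poisson process $N$ whose intensity $\Lambda$ is $ds\,\nu(dx)$ for each type. We use the Mecke formula [5, Theorem 4.4]: for measurable $\Phi\ge0$,
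$$\mathbb E\sum_{\xi_1,\dots,\xi_k\in N\text{ distinct}}\Phi(\xi,N)=\int\mathbb E\,\Phi\Big(\xi,N+\sum_i\delta_{\xi_i}\Big)\Lambda^k(d\xi).$$

Let $J=[-b,b]$ with $b\le b_0$, where $b_0\le\delta/2$ is fixed in Lemma 3.4. Maximisers refer to $X$ on $J$. A maximiser is *free* if it is interior to $J$ and is not an echo time. By symmetry and stationarity of increments, cases (a) and (b) follow if for each $b$ there is almost surely no free maximiser.

**Notation.** Write $B(u,r)=[u-r,u+r]$ and
$$\|Y\|_{u,r}=\sup_{t\ne t'\in B(u,r)}\frac{|Y_t-Y_{t'}|}{|t-t'|^\alpha},\qquad [Y]_{u,r}=\inf_{\lambda\in\mathbb R}\|Y-\lambda\,\mathrm{id}\|_{u,r}.$$
Let $\operatorname{osc}(\psi,I)$ be the supremum of $|d\psi(I')|$ over subintervals $I'\subset I$, including single points. Let $\operatorname{osc}^\flat(\psi,I)$ be the infimum of this quantity over all ways of deleting at most one jump of $\psi$. Put $\omega_z(u,r)=\operatorname{osc}(L^z,B(u,r))$. For a dyadic interval $I$, we write $\rho$ for its length and $I^*$ for the closed concentric interval of length $3\rho$.

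**Lemma 3.1.** *Let $\psi$ be bounded and càdlàg. Put $\Psi=f_z*d\psi$, $a=\alpha_z$ and $\omega(R)=\operatorname{osc}(\psi,B(u,R))$. Then:*

*(i) $|\Psi(u+h)-\Psi(u)|\le C|h|\int_{|h|}^\infty\omega(R)R^{a-2}dR\le C\operatorname{osc}(\psi,\mathbb R)|h|^a$.*

*(ii) $[\Psi]_{u,r}\le Cr^{2-\alpha}\int_r^\infty\omega(R)R^{a-3}dR$.*

*(iii) If $\int_0^1\omega(R)R^{a-2}dR<\infty$, then $\Psi'(u)$ exists and*
$$|\Psi(u+h)-\Psi(u)-h\Psi'(u)|\le C|h|\int_0^\infty\omega(R)R^{a-2}\Big(1\wedge\frac{|h|}R\Big)dR.$$

*Proof.* Since $\int f_z'=0$, we may assume $\psi(u)=0$. Split the integral defining $\Psi$ at $|s-u|=2r$. The increments of the inner part are at most
$$\omega(2r)\int|f_z'(t-s)-f_z'(t'-s)|\,ds\le C\omega(2r)|t-t'|^a.$$
On $B(u,r)$, the $j$th derivative of the outer part is bounded by $C\int_{2r}^\infty\omega(R)R^{a-1-j}dR$ for $j=1,2$. As $\omega$ is nondecreasing, this gives (ii), and with $r=|h|$ it gives (i). For (iii), split the absolutely convergent integral $\int f_z''(u-s)\psi(s)\,ds$ in the same way. This yields the stated bound with that integral in place of $\Psi'(u)$, and the bound is $o(|h|)$. ∎

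**Lemma 3.2.** *Let $L^{[y]}$ retain only the jumps of $L$ of modulus at most $y$, and let $0<\kappa<1/\beta$.*

*(i) For $k\in\mathbb N$, $\mathbb P(\operatorname{osc}(L^{[y]},I)>4ky)\le(C|I|y^{-\beta})^k$. Also $\mathbb P(\operatorname{osc}(L,I)>w)\le C|I|w^{-\beta}$.*

*(ii) For $v\le w$, $\mathbb P(\operatorname{osc}(L,I)>w,\ \operatorname{osc}^\flat(L,I)>v)\le C|I|^2(vw)^{-\beta}$.*

*(iii) For fixed $u$, almost surely $\operatorname{osc}(L,B(u,r))=o(r^\kappa)$ as $r\to0$.*

*(iv) Almost surely, $\operatorname{osc}(L,B(u,r))=O(r^\kappa)$ at every $u$ such that $|\Delta L_s|\le|s-u|^\kappa$ for all $s$ near $u$.*

*Proof.* By Doob's inequality, $L^{[y]}$ moves by more than $y$ from its initial value during $I$ with probability at most $C|I|y^{-\beta}$. At that moment it has moved by at most $2y$. Iterating with the strong Markov property gives the first bound in (i). The second follows by adding the probability of a large jump.

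For (ii), use (i) with $k=2$ if no jump exceeds $w/8$. Otherwise delete such a jump and apply the Mecke formula and (i).

Part (iii) follows from (i) and the Borel–Cantelli lemma along dyadic $r$. For (iv), apply the same argument to all intervals $I^*$ in a bounded set, with $y=(2\rho)^\kappa$ and $k(1-\kappa\beta)>1$. ∎

**Lemma 3.3.** *For fixed $u$, almost surely $X_{u+h}-X_u=o(|h|^a)$ for all $a<H\wedge1$. If $H>1$, then almost surely $X'_u$ exists and is nonzero. If $H\le1$, then almost surely $(X_{u+h}-X_u)/|h|^H$ has upper limit $+\infty$ and lower limit $-\infty$ as $h\to0$ from either side.*

*Proof.* The upper bound and the differentiability follow from Lemmas 3.1 and 3.2(iii). The increment is symmetric stable with scale $s(h)=c\|g(\cdot+h)-g\|_{L^\beta}$. By (1.2), $s(h)\ge c|h|^H$ for small $h$. By Fatou's lemma, $\liminf s(h)/|h|\ge c\|g'\|_{L^\beta}$, which is positive, and is infinite if $H=1$. This shows that $X'_u\neq0$ when $H>1$.

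The function $F$ and the noises $L^z$ outside any neighbourhood of $u$ contribute $O(|h|)$. For $H<1$, the upper limit is therefore constant by Kolmogorov's zero–one law. It exceeds every given number with positive probability, so it is infinite. For $H=1$, the event that it is infinite is a tail event of probability at least $1/2$. Lower limits follow by symmetry. ∎

*Proof of Proposition 2.1.* By the Mecke formula it suffices to consider $X+xf_z(\cdot-u)$ at a fixed $u$. All claims then follow from Lemma 3.3, since $f_0$ vanishes on the negative half-line. ∎

### 3.1 Negligibility of weak echoes

In the next proof we shift the path so that its maximum moves close to a given point, and then average over that point. This idea comes from Gaussian persistence problems; compare [8]. We replace the Cameron–Martin shift by an insertion of jumps.

**Lemma 3.4.** *There is $b_0>0$ with the following property. Let $\alpha<\alpha_z<H$ and $H-\alpha_z<\kappa<1/\beta$. The expected number of echoes $(z,u,x)$ with $u\in J$ such that $B(u,|x|^{1/\kappa})$ contains a maximiser is at most $Cb^{1-\kappa\beta}$, where $C$ does not depend on $b\le b_0$.*

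*Proof.* Put $a=\alpha_z$ and $\epsilon=a-\alpha$, so that $\epsilon<1\wedge1/\beta$. Fix $y\in\mathcal A$.

*Step 1: the shift.* If $y\ge1$, let $\phi(s)=|s|^\alpha$ and $\pi(s)=-|s|^{\epsilon-1}$. If $y=0$, let $\phi(s)=s_+^\alpha$ and $\pi(s)=(\mathbf 1_{s<0}-M_0\mathbf 1_{s>0})|s|^{\epsilon-1}$ with $M_0$ large. The two integrals
$$\int\big(\phi(\pm1-s)-\phi(-s)\big)\pi(s)\,ds$$
converge absolutely because $a<1$, and both are negative. For $y=0$ this is immediate. For $y\ge1$, write $|s|^{\epsilon-1}$ as a mixture of indicators of symmetric intervals and use $\int_{-R}^R|1-s|^\alpha ds>\int_{-R}^R|s|^\alpha ds$.

Let $d\psi_0$ be a sufficiently large multiple of $\pi(s)\mathbf 1_{|s|\le\delta}\,ds$, and put $\Psi_0=f_y*d\psi_0$. By scaling and dominated convergence, there is $b_0>0$ such that $\Psi_0(h)-\Psi_0(0)\le-2|h|^a$ for $|h|\le2b_0$.

Let $r<b$ and $\lambda\in(1/2,1)$. Consider the intervals $I=\pm(\delta\lambda^{i+1},\delta\lambda^i]$, $i\ge0$, with $\delta\lambda^{i+1}\ge r$. Let $\psi$ be any step function with exactly one jump in each $I$, of size between $\lambda\,d\psi_0(I)$ and $d\psi_0(I)$, and no other jumps. Then
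$$\operatorname{osc}(\psi-\psi_0,B(0,R))\le C(1-\lambda)R^\epsilon+Cr^\epsilon.$$
Fix $\lambda$ close to one. By Lemma 3.1(i), $\Psi=f_y*d\psi$ satisfies
$$\Psi(h)-\Psi(0)\le-|h|^a+Cr^\epsilon|h|^\alpha\quad(|h|\le2b_0),\qquad|\Psi(h)-\Psi(0)|\le Cr^a\quad(|h|\le r).$$

*Step 2: its effect.* Let $|x|=r^\kappa$, so that $|x|\le r^{H-a}$. Let $G(u,x)$ be the event that $X+xf_z(\cdot-u)$ has a maximiser $t_0\in B(u,r)$. Choose $M$ with $|f_z(h)|\le M|h|^a/2$, and put $\tilde X=X+Mr^{H-a}\Psi(\cdot-u)$. On $G(u,x)$, for $u+h\in J$,
$$\tilde X_{u+h}-\tilde X_{t_0}\le Mr^{H-a}\big(-\tfrac12|h|^a+Cr^\epsilon|h|^\alpha+Cr^a\big).$$
Hence all maximisers of $\tilde X$ lie in $B(u,C_1r)$ for a constant $C_1$. Let $G'(u)$ be the event that $X$ itself has this property. Clearly $\int_J\mathbb P(G'(u))\,du\le2C_1r$.

*Step 3: its cost.* We pass from $X$ to $\tilde X$ by adding one echo in each of finitely many disjoint boxes $B_I$. They satisfy
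$$\Lambda(B_I)\ge c\,(\operatorname{dist}(0,I)/r)^{1-\epsilon\beta},$$
so $\sum_I1/\Lambda(B_I)\le C$. Draw the added echoes independently from the normalised intensities. By the Mecke formula, the law of the new configuration has density $\prod_IN(B_I)/\Lambda(B_I)$ with respect to that of $N$. Each moment of this density is bounded uniformly in $r$, because
$$\mathbb E\big(N(B_I)/\Lambda(B_I)\big)^k\le1+C_k/\Lambda(B_I).$$

Fix $q\in(\kappa\beta,1)$. Hölder's inequality gives $\mathbb P(G(u,x))\le C\,\mathbb P(G'(u))^q$. Jensen's inequality then gives $\int_J\mathbb P(G(u,x))\,du\le Cb(r/b)^q$. By the Mecke formula, the expectation in the lemma is at most
$$Cb\int\big(1\wedge|x|^{1/\kappa}/b\big)^q\,\nu(dx)=Cb^{1-\kappa\beta}.\qquad∎$$

By Lemmas 3.4 and 3.2(iv), almost surely every free maximiser $\tau$ satisfies
$$\omega_z(\tau,r)=O(r^\kappa)\quad\text{for all }\kappa<1/\beta\text{ and all weak }z\text{ with }\alpha_z<H.\tag{3.3}$$
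Put $W=F+\sum_{z\notin\mathcal A}f_z*dL^z$. We apply Lemma 3.1(ii), using (3.3) when $\alpha_z<H$ and the boundedness of $\omega_z$ when $\alpha_z\ge H$. This yields
$$[W]_{\tau,r}=O(r^{1/\beta})\qquad\text{if }H\le2.\tag{3.4}$$

### 3.2 Proof of Theorem 2.2 in case (a)

Define
$$D(u)=\sup_{t\in J\setminus\{u\}}\frac{(X_t-X_u)_+}{|t-u|^\alpha}.$$
Take $y\in\mathcal A$ with $y\ge1$. By (3.1), adding an echo $(y,u,-x)$ with $x>CD(u)$ makes $u$ the unique maximiser. At most one echo can be located at a unique maximiser, so the Mecke formula gives
$$\mathbb E\int_JD(u)^{-\beta}\,du<\infty.\tag{3.5}$$
Adding a strong echo of size $x$ changes $D$ by at most $C|x|$. A second application of the Mecke formula therefore gives, for $p>\beta$,
$$\mathbb E\sum_{(z,s,x)\text{ strong},\ s\in J}\Big(\frac{|x|}{|x|+D(s)}\Big)^p\le C\,\mathbb E\int_JD(u)^{-\beta}du<\infty.\tag{3.6}$$

We also need a deterministic bound. If $\tau$ is a maximiser and $B(\tau,2r)\subset J$, then
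$$D(u)\le\|X\|_{\tau,2r}\le3[X]_{\tau,2r}\qquad\text{for }u\in B(\tau,r).\tag{3.7}$$
For the first inequality, note that $t\in J\setminus B(\tau,2r)$ implies $X_t\le X_\tau$ and $|t-u|\ge|\tau-u|$. For the second, $X_{\tau\pm2r}\le X_\tau$ gives $|\lambda|\le(2r)^{\alpha-1}\|X-\lambda\,\mathrm{id}\|_{\tau,2r}$ for every $\lambda$.

#### 3.2.1 The range $H<2$

For dyadic $I$, let $w(I)$ be the smallest element of $2^{\mathbb Z}$ that is at least $\rho^{1/\beta}\vee\max_{z\in\mathcal A}\operatorname{osc}(L^z,I^*)$. Let $X^I$ be the process obtained by deleting the increments of the strong noises on $I^*$. Define $D^I$ from $X^I$ as above.

**Lemma 3.5.** *For each $K$, almost surely only finitely many dyadic $I\subset J$ have both of the following properties: $D\le Kw(I)$ on $I$, and no strong echo in $I^*$ exceeds $w(I)/16$ in modulus.*

*Proof.* Fix $w\in2^{\mathbb Z}$ with $w\ge\rho^{1/\beta}$. The probability that $w(I)=w$ and the second property holds is at most $C(\rho w^{-\beta})^2$. This is trivial for $w<2\rho^{1/\beta}$, and otherwise follows from Lemma 3.2(i) with $k=2$.

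This event is independent of $D^I$, and $|D-D^I|\le Cw(I)$ by Lemma 3.1(i). Moreover, $w(I)\le C\rho^{1/\beta}$ with probability at least $1/2$. Thus, for every $u\in I$, the probability that $w(I)=w$ and both properties hold is at most
$$C(\rho w^{-\beta})^2\,\mathbb P\big(D^I(u)\le(K+C)w\big)\le2C(\rho w^{-\beta})^2\,\mathbb P\big(D(u)\le K'w\big),$$
where $K'$ depends only on $K$. Average over $u\in I$ and sum over all $I$ with $\rho\le w^\beta$. The result is at most $Cw^{-\beta}\int_J\mathbb P(D(u)\le K'w)\,du$. This is summable over $w$ by (3.5), so the Borel–Cantelli lemma applies. ∎

Suppose that $\tau$ is a free maximiser. Let $I_n\ni\tau$ be dyadic of length $\rho_n=2^{-n}$, and put $w_n=w(I_n)$. Since $\tau$ is not an echo time, $w_n\to0$.

Fix $\gamma\in(1/\beta,2-\alpha)$. As $w_n\rho_n^{-\gamma}\to\infty$, infinitely many $n$ satisfy $w_m\rho_m^{-\gamma}\le w_n\rho_n^{-\gamma}$ for all $0\le m\le n$. For these $n$ and strong $z$,
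$$\omega_z(\tau,R)\le w_n(2R/\rho_n)^\gamma\qquad(R\ge\rho_n).$$
Lemma 3.1(ii) and (3.4) give $[X]_{\tau,4\rho_n}\le Kw_n$. By (3.7), $D\le Kw_n$ on $I_n^*$.

By Lemma 3.5, all but finitely many of these $I_n^*$ contain a strong echo with $w_n/16<|x|\le w_n$. Since $w_n\to0$, infinitely many terms of the series in (3.6) are bounded away from zero. This is a contradiction. ∎

#### 3.2.2 The critical value $H=2$

Now $\beta<1$, so each $L^z$ is the absolutely convergent sum of its jumps. Suppose that $\tau$ is a free maximiser. Let the strong echoes have sizes $x_i$ and distances $d_i>0$ from $\tau$. Put
$$\mu(r)=\sum_{d_i\le r}|x_i|,\qquad S(r)=1+\sum_{d_i>r}|x_i|d_i^{\alpha-2},\qquad\Gamma(r)=\mu(r)+r^{2-\alpha}S(r).$$
The function $\Gamma$ is increasing and $\Gamma(2r)\le4\Gamma(r)$. Lemma 3.1(ii), (3.4) and (3.7) give $D(u)\le K\Gamma(|u-\tau|)$ near $\tau$.

By (3.6) with $p=1$, we have $\sum_i|x_i|/\Gamma(d_i)<\infty$. Hence
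$$\frac{\mu(r)}{\Gamma(r)}\le\sum_{d_i\le r}\frac{|x_i|}{\Gamma(d_i)}\to0\qquad(r\to0),$$
so $\Gamma(r)\le2r^{2-\alpha}S(r)$ for small $r$. For a sufficiently small $r$ and all $r'<r$, it follows that
$$\frac{S(r')-S(r)}{S(r')}\le\sum_{r'<d_i\le r}\frac{|x_i|d_i^{\alpha-2}}{S(d_i)}\le2\sum_{d_i\le r}\frac{|x_i|}{\Gamma(d_i)}\le\frac12.$$
Thus $S$ is bounded, and $D(u)\le K|u-\tau|^{2-\alpha}=K|u-\tau|^{1/\beta}$ near $\tau$. This contradicts (3.5). ∎

### 3.3 Proof of Theorem 2.2 in case (b)

In this subsection we write $L$ for $L^0$ and $f$ for $f_0$, and we fix $\gamma\in(1/\beta,2-\alpha)$. Two echoes are now needed to create a maximum: a positive one produces a slope, and a negative one ends it.

Let $\rho,v,w\in2^{\mathbb Z}$ with $\rho^{1/\beta}\le v\le w$. Let $A_K(u;\rho,v,w)$ be the event that $[u-\rho,u]\subset J$ and the following hold.

**(A1)** For $t\in J$, $X_t-X_u\le Kv\rho^\alpha$ if $t\le u$, and $X_t-X_u\le Kw(t-u)^\alpha$ if $t>u$.

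**(A2)** For $0<h\le\rho$, $|X_{u-h}-X_u|\le Kv\rho^{\alpha-1}h$ and $|\Delta L_{u-h}|\le Kv(h/\rho)^{1-\alpha}$.

**Lemma 3.6.** *For each $K$,*
$$\sum_{\rho,v,w}\rho\,(vw)^{-\beta}\int_J\mathbb P\big(A_K(u;\rho,v,w)\big)\,du<\infty.$$

*Proof.* On $A_K(u;\rho,v,w)$, add the echoes $(0,u-d,x)$ and $(0,u,-y)$, where
$$d\in(\rho/2,\rho],\qquad x\in(Mv,2Mv],\qquad y\in(M'w,2M'w].$$
By (3.1), the first echo raises $X_u-X_{u-h}$ by an amount comparable to $x\rho^{\alpha-1}(h\wedge\rho)$. It raises $X_{u+h}-X_u$ by at most $Cxh^\alpha$. The second echo has no effect to the left of $u$, and lowers $X_{u+h}-X_u$ by at least $cyh^\alpha$.

Choose first $M$ and then $M'$ large. Then $u$ is the unique maximiser of the new path $\tilde X$. Moreover, for small $h>0$,
$$C_0^{-1}xd^{\alpha-1}\le(\tilde X_u-\tilde X_{u-h})/h\le C_0\,xd^{\alpha-1},\tag{3.8}$$
with $C_0$ independent of $M$.

We claim that a configuration arises in this way at most once. The second echo is determined by the maximiser, and the two echoes determine $(\rho,v,w)$. Suppose there were two choices $(d,x)$ and $(d',x')$ of the first echo, with $d'<d$. Let $\rho,v$ belong to $(d,x)$. By (3.8),
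$$x'd'^{\,\alpha-1}\ge C_0^{-2}Mv\rho^{\alpha-1}.$$
But (A2) gives $x'd'^{\,\alpha-1}\le Kv\rho^{\alpha-1}$, which is impossible for $M>C_0^2K$. The claim follows, and the Mecke formula with $k=2$ proves the lemma. ∎

We next find scales at which a free maximiser leads to these events. Let $\tau$ be a free maximiser satisfying (3.4), and define
$$\omega^-(r)=r^{1/\beta}\vee\operatorname{osc}(L,[\tau-r,\tau]),\qquad m(r)=\sup_{R\ge r}(r/R)^\gamma\omega^-(R),$$
$$\sigma(r)=\frac{X_\tau-X_{\tau-r}}r\ge0,\qquad e(r)=m(r)+r^{1-\alpha}\sigma(r),\qquad v(r)=r^{1/\beta}\vee\operatorname{osc}^\flat(L,B(\tau,r)).$$
Let $\hat X$ be obtained by deleting the increments of $L$ after $\tau$. It agrees with $X$ up to time $\tau$. Lemma 3.1(ii) gives $[\hat X]_{\tau,r}\le Km(r)$. Hence, for small $r$ and $r'\in[r/2,r]$,
$$\|\hat X-\sigma(r)\,\mathrm{id}\|_{\tau,r}\le Km(r),\qquad|\sigma(r)-\sigma(r')|\le Km(r)r^{\alpha-1},\qquad e(r)\le Ke(r').\tag{3.9}$$

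**Lemma 3.7.** *We have $\liminf_{r\to0}e(r)/v(r)<\infty$.*

*Proof.* Suppose instead that $v(r)=o(e(r))$. Since $L$ does not jump at $\tau$, there are $r_n\to0$ such that a largest jump in $B(\tau,r_n)$ lies at an endpoint. On the interior of this interval, the oscillation of $L$ is at most $2v(r_n)$. By Lemma 3.1(i) and (3.9),
$$0\ge X_{\tau+r_n}-X_\tau\ge\sigma(r_n)r_n-K\big(m(r_n)+v(r_n)\big)r_n^\alpha.$$
Consequently $e(r_n)\le Km(r_n)$.

Let $R_n\ge r_n$ attain the supremum defining $m(r_n)$, and put $a_n=\omega^-(R_n)$. Then $R_n\to0$, because $r^{-\gamma}\omega^-(r)\to\infty$. On $[r_n,R_n]$ we have $m(r)=a_n(r/R_n)^\gamma$. Summing the second bound in (3.9) over dyadic scales, and using $\gamma+\alpha>1$, we obtain $e(R_n)\le Ka_n$. Therefore
$$v(sR_n)=o(a_n)\qquad\text{for every fixed }s\ge1.$$

It follows that $R_n^{1/\beta}=o(a_n)$. It also follows that $L$ has a jump $x_n$ at a point $\tau-d_n$, with $0<d_n\le R_n$ and $|x_n|\sim a_n$, whose deletion leaves oscillation $o(a_n)$ on each $B(\tau,sR_n)$. For large $n$ this jump is strictly the largest in $B(\tau,R_n)$, so $d_n\ge r_n$ by the choice of $r_n$. The choice of $R_n$ now gives $|x_n|d_n^{-\gamma}\le a_nR_n^{-\gamma}$. Hence $d_n/R_n\to1$.

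Fix $M>1/\alpha$. Delete this jump and all increments of $L$ after $\tau+MR_n$; the latter do not affect $X$ on $B(\tau,MR_n)$. The remaining oscillation on $B(\tau,sR_n)$ is $o(a_n)$ for fixed $s$, and at most $Ka_ns^\gamma$ for all $s\ge1$. Lemma 3.1(ii), dominated convergence and (3.4) give numbers $\lambda_n$ such that, uniformly in $|h|\le M$,
$$\frac{X_{\tau+hR_n}-X_\tau}{|c_0|a_nR_n^\alpha}=\operatorname{sgn}(x_n)\big((1+h)_+^\alpha-1\big)+\lambda_nh+o(1).$$
The left side is nonpositive, so $(\lambda_n)$ is bounded. Along a subsequence we obtain
$$\pm\big((1+h)_+^\alpha-1\big)+\lambda h\le0\qquad(|h|\le M).$$
With the minus sign this contradicts strict convexity near $0$. With the plus sign we must have $\lambda=-\alpha$, and then the value at $h=-M$ is $\alpha M-1>0$. ∎

Condition (A2) also requires control of the weak part $W$ at very small scales.

**Lemma 3.8.** *Almost surely, for every free maximiser $\tau$ there is $K$ with the following property. Every sufficiently short dyadic $I\ni\tau$ contains a set of measure at least $\rho/2$ on which*
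$$|W_{u+h}-W_u-hW'_u|\le K|h|^H\qquad(|h|\le\rho).\tag{3.10}$$

*Proof.* For weak $z$ put $\kappa_z=H-\alpha_z\in(0,1/\beta)$. Choose $\epsilon>0$ with $(1+\epsilon)\kappa_z<1/\beta$ for all such $z$. Call $u\in I$ bad if $\omega_z(u,R)>R^{\kappa_z}$ for some weak $z$ and some $R\le\rho^{1+\epsilon}$. By Lemma 3.2(iii), the probability of this tends to zero with $\rho$, uniformly in $u$.

Divide $I$ into $\lfloor\rho^{-\epsilon}/3\rfloor$ equal blocks. The bad proportions of the even blocks are independent, and so are those of the odd blocks. By Hoeffding's inequality, for small $\rho$ more than half of $I$ is bad with probability at most $2\exp(-c\rho^{-\epsilon})$. Almost surely this happens for only finitely many $I\subset J$.

If $u$ is not bad and $\tau\in I$, then $\omega_z(u,R)\le KR^{\kappa_z}$ for all $R$. Indeed, for $R>\rho^{1+\epsilon}$ use $\omega_z(u,R)\le\omega_z(\tau,R+\rho)$ and (3.3) with $\kappa=(1+\epsilon)\kappa_z$. Since $1<H<2$, Lemma 3.1(iii) gives (3.10). ∎

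We can now complete case (b). Define $w(I)$ and $X^I$ as in Section 3.2.1. Define $v(I)$ like $w(I)$, with $\operatorname{osc}^\flat$ in place of $\operatorname{osc}$. For $I^*\subset J$, let $O_K(I,v,w)$ be the event that $X^I$ and its noise satisfy (A1) and (A2) on a set of $u\in I$ of measure at least $\rho/2$. We claim that
$$\sum_{I,v,w}\mathbb P\big(v(I)=v,\ w(I)=w,\ O_K(I,v,w)\big)<\infty.\tag{3.11}$$

Fix $u\in I$ and $\kappa\in(1-\alpha,1/\beta)$. By scaling and Lemma 3.2(iii), with probability at least $1/2$,
$$\operatorname{osc}(L,I^*\cap B(u,R))\le C\rho^{1/\beta}(1\wedge R/\rho)^\kappa\qquad\text{for all }R>0.$$
This event is independent of $X^I$. On it, Lemma 3.1(i) bounds the increment of $X-X^I$ from $u$ to $u+h$ by $C\rho^{1/\beta}\min(\rho^{\alpha-1}|h|,|h|^\alpha)$. Also, $X-X^I$ vanishes to the left of $I^*$. So on this event, (A1) and (A2) for $X^I$ imply $A_{K+C}(u;\rho,v,w)$. Markov's inequality now gives
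$$\mathbb P(O_K(I,v,w))\le\frac4\rho\int_I\mathbb P\big(A_{K+C}(u;\rho,v,w)\big)\,du.$$
The event $\{v(I)=v,\ w(I)=w\}$ is independent of $O_K(I,v,w)$. By Lemma 3.2(i) and (ii), its probability is at most $C\rho^2(vw)^{-\beta}$. Hence Lemma 3.6 proves (3.11).

Suppose that $\tau$ is a free maximiser. By Lemma 3.7 there are arbitrarily small $r$ with $e(r)\le Kv(r)$. Take a dyadic $I\ni\tau$ with $r\le\rho<2r$, and put $v=v(I)$ and $w=w(I)$. By (3.9), $e(2\rho)\le Kv$. Together with Lemma 3.1(i), this gives
$$\|\hat X\|_{\tau,2\rho}\le Kv,\qquad|\hat X_t-X^I_t|\le Kv\rho^\alpha\quad(t\le\max I^*).\tag{3.12}$$
We check (A1) and (A2) for $X^I$ at every $u\in I$ satisfying (3.10).

The first part of (A1) follows from (3.12) and the maximality of $\tau$. On $I^*$, the $\alpha$-Hölder constant of $X-\hat X$ is at most $Cw$, so that of $X$ is at most $Kw$. As in (3.7), $D(u)\le Kw$. Hence $D^I(u)\le Kw$, which is the second part of (A1).

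The jump condition in (A2) is trivial, since $[u-\rho,u]\subset I^*$. Up to time $u$, the process $X^I-W$ involves only the increments of $L$ to the left of $I^*$. Their oscillation on $B(u,R)$ vanishes for $R\le\rho$. For $R>\rho$ it is at most $\omega^-(2R)\le Kv(R/\rho)^\gamma$. By Lemma 3.1(iii) and (3.10), there is $\lambda$ with
$$|X^I_{u-h}-X^I_u+\lambda h|\le Kv\rho^{\alpha-1}h\qquad(0<h\le\rho).$$
Taking $h=\rho$ and using (3.12) gives $|\lambda|\le Kv\rho^{\alpha-1}$. This proves (A2).

Thus infinitely many of the events in (3.11) occur for a single $K$, which has probability zero. ∎

### 3.4 Proof of Theorem 2.2 in cases (c) and (d)

By stationarity of increments, it suffices to show that each $J$ almost surely contains a local extremum that is not an echo time.

**Case (c).** By Lemma 3.3, the endpoints of $J$ are almost surely not maximisers. By Proposition 2.1, a maximising echo must be weak and satisfy $\alpha_z<H$. Lemma 3.4 shows that such an echo exists with probability tending to zero as $b\to0$. Since the intervals $J$ are nested, the claim follows. ∎

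**Case (d).** Here $\beta<1/(2-\alpha)<1$. We condition on $F$ and put $a=\alpha_0$. Let $G$ be the set of configurations for which every local extremum in $(-b,b)$ is an echo time.

Fix $s\in(-b,b)$. For $\lambda\in[1,2]$ and small $\rho>0$, let
$$X^\lambda=X+\lambda\rho^{1-a}f_0(\cdot-s).$$
As $\rho\to0$, we have $(X^\lambda_{s+\rho h}-X_s)/\rho\to\lambda|c_0|h^a+X_s'h$, locally uniformly in $h\ge0$. Given $k$, choose $M\ge2$ so that this limit has its maximum in $(2/M,M/2)$ whenever $X_s'\in[-k,-1/k]$. On that event and for small $\rho$, the maximum of $X^\lambda$ over $V=s+\rho[1/M,M]$ is attained in $V'=s+\rho[2/M,M/2]$. We show that
$$\int_1^2\mathbb P\big(\text{an echo time in }V'\text{ maximises }X^\lambda\text{ over }V\big)\,d\lambda\to0.\tag{3.13}$$

Fix $u\in V'$. By Lemma 3.1(iii), the first order Taylor remainder of $X^\lambda$ at $u$ is at most $Qh^2$ for $|h|\le\rho/M$, where
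$$Q=C\Big(\rho^{-1}+\|F''\|_\infty+\sum_z\int_0^\infty\omega_z(u,R)R^{\alpha_z-3}dR\Big).$$
Put $p=(1-\alpha)\beta$. Lemma 3.2(i) gives $\mathbb E\,\omega_z(u,R)^p\le C(R\wedge1)^{p/\beta}$. Splitting the integral dyadically, and using $p<1$ and $H>2$, we obtain $\mathbb EQ^p=O(\rho^{-p})$ uniformly in $u$.

If adding the echo $(z,u,y)$ to $X^\lambda$ makes $u$ a maximiser over $V$, then
$$|X'_u+\lambda\rho^{1-a}f_0'(u-s)|\le C|y|h^{\alpha-1}+Qh\qquad(0<h\le\rho/M).$$
By (3.1), the coefficient of $\lambda$ is bounded away from zero. Take $h=(|y|/Q)^{1/(2-\alpha)}$. The admissible $\lambda$ then have measure at most
$$C\big(1\wedge(|y|Q^{1-\alpha})^{1/(2-\alpha)}\big).$$
This bound also holds when $h>\rho/M$, because then $Qh\ge c$. Its $\nu$-integral in $y$ equals $CQ^p$, since $\beta<1/(2-\alpha)$. By the Mecke formula, the left side of (3.13) is $O(\rho^{1-p})$, which proves (3.13).

Now draw an echo $\xi$, independently of $N$, from the normalised intensity on $B_\rho=\{0\}\times J\times\rho^{1-a}[1,2]$. Its time $S$ is uniform on $J$. Since $k$ was arbitrary, we have shown that
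$$\mathbb P(N+\delta_\xi\in G,\ X'_S<0)\to0.$$

On the other hand, $\mathbf 1_G(N+\delta_\xi)-\mathbf 1_G(N)\to0$ in probability. This is obvious if $G$ depends only on echoes above a fixed size. It extends to every $G$ by approximation, because the density $N(B_\rho)/\Lambda(B_\rho)$ of the law of $N+\delta_\xi$ tends to one in $L^1$.

Hence $\mathbb P(N\in G,\ X'_S<0)=0$. The same argument with negative echoes and minima gives $\mathbb P(N\in G,\ X'_S>0)=0$. As $X'_S\ne0$ almost surely, $\mathbb P(N\in G)=0$. ∎

### 3.5 Proofs of Theorem 2.4 and Corollary 2.5

*Proof of Theorem 2.4.* By Theorem 2.2, every maximiser on $[0,1]$ is an endpoint or an echo time. For fixed $t\ne t'$, the variable $X_t-X_{t'}$ is stable and nondegenerate, so it has no atoms. By the Mecke formula with $k=1,2$, the values of $X$ at the endpoints and the echo times are almost surely distinct. This proves uniqueness. The assertions for $H\le1$ follow from Lemma 3.3 and Proposition 2.1.

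A fixed Lebesgue null set almost surely contains no echo time. Hence, on any event contained in $\{0<\tau<1\}$, the law of $\tau$ is absolutely continuous. By the Riemann–Lebesgue lemma, the fractional part $U_n=\{n\tau\}$ converges stably to $U$ on $\{0<\tau<1\}$; compare [6, Proposition 3.1].

By uniqueness and continuity, the maximising grid points tend to $\tau$. Proposition 2.1 therefore gives
$$n^{\alpha_\zeta}\varepsilon_n=(1+o(1))\,|c_\zeta\Delta L_T|\min(U_n,1-U_n)^{\alpha_\zeta}\qquad\text{if }\zeta\ge1,$$
$$n\varepsilon_n=(1+o(1))\min\big(X'_{\tau-}U_n,\ |c_0\Delta L_T|\,n^{1-\alpha_0}(1-U_n)^{\alpha_0}\big)\qquad\text{if }\zeta=0.$$
The second entry of the last minimum tends to infinity in probability, and both limits follow. ∎

*Proof of Corollary 2.5.* The second process satisfies (C) with $l=0$ and $H<1$, so Proposition 2.1(iii) applies. The first process has a representation (3.2) with $F\in C^2$ and a single kernel, equal to $|h|^\alpha$ near zero. The proofs of Lemma 3.3, Proposition 2.1(i) and case (a) do not require a type $0$ to be present. They therefore apply unchanged with $g(t)=|t|^\alpha$, and give the two inclusions. ∎

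## References

[1] Balança, P.: Fine regularity of Lévy processes and linear (multi)fractional stable motion. Electron. J. Probab. **19**(101), 1–37 (2014)

[2] Basse-O'Connor, A., Lachièze-Rey, R., Podolskij, M.: Power variation for a class of stationary increments Lévy driven moving averages. Ann. Probab. **45**(6B), 4477–4528 (2017)

[3] Gärtner, K., Podolskij, M.: On non-standard limits of Brownian semi-stationary processes. Stoch. Process. Appl. **125**(2), 653–677 (2015)

[4] Ivanovs, J.: Zooming in on a Lévy process at its supremum. Ann. Appl. Probab. **28**(2), 912–940 (2018)

[5] Last, G., Penrose, M.: Lectures on the Poisson Process. Cambridge University Press (2017)

[6] Ljungdahl, M.M., Podolskij, M.: A limit theorem for a class of stationary increments Lévy moving average process with multiple singularities. Mod. Stoch. Theory Appl. **5**(3), 297–316 (2018)

[7] Millar, P.W.: Zero-one laws and the minimum of a Markov process. Trans. Am. Math. Soc. **226**, 365–391 (1977)

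[8] Molchan, G., Khokhlov, A.: Small values of the maximum for the integral of fractional Brownian motion. J. Stat. Phys. **114**, 923–946 (2004)

[9] Mönch, C.: Local structure at the maximum and sharp persistence asymptotics of rough fractional Brownian motion. arXiv:2607.21374 (2026)

[10] Shen, Y.: Location of the path supremum for self-similar processes with stationary increments. arXiv:1604.04645 (2016)

[11] Takashima, K.: Sample path properties of ergodic self-similar processes. Osaka J. Math. **26**, 159–189 (1989)
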